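# Vector-Valued Adaptation: Exact Amplification of Fairness Repair via Optimal Transport

Claude

*Autonomous unpublished manuscript*

## Abstract

Is a change of fairness standard more expensive when a predictor outputs a distribution instead of a single score? For scalar scores on $n$ profiles, Shah (2026) showed that a path statistic $K$ is the exact factor between repairing each target standard separately and satisfying all targets while retaining a source. We determine the corresponding factor when scores may lie in any convex subset of any normed space. It is the value of a polynomial-size linear program, and a transport problem gives the full cost curve. The sharp worst case remains $n-1$, with no dependence on the dimension or the norm. With one target the factor is at most $n/2$, which is sharp for even $n$. The path statistic itself ceases to be valid. Standards with $K=1$ can have amplification arbitrarily close to $n-1$ in the Euclidean plane. For three-class predictions under total variation, we prove the bound $(\sqrt{3n/2}+1)K$ and construct standards with $K=1$ and amplification at least $\sqrt{3n/2}-1$.

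## 1 Introduction

Individual fairness was originally formulated for predictors that assign each person a distribution over outcomes (Dwork et al., 2012). A standard limits the distance between the predictions of specified pairs. When the standard changes, the predictions must move. They may have to move further if the old standard stays in force or the new one is only partly known.

Shah (2026) characterized this amplification for scores in $[0,1]$. That analysis uses distance envelopes, which show that a scalar repair costs exactly half the largest pairwise deficit. This identity already fails for three-class predictions. We remove the restriction to scalar scores.

**Exact coefficient and cost curve.** For every source and finite family of targets, we compute the least amplification coefficient valid in all convex score spaces (Theorem 1). The coefficient balances the number of changes of standard along shortest paths against the contraction supplied by a Markov chain on the profiles. We also compute the worst common repair cost at every finite movement allowance, and give a predictor attaining it (Theorem 2).

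**Dimension-free commitment and retention bounds.** One pass through the profiles shortens all pairwise distances by prescribed amounts (Theorem 3). It yields the sharp factor $n-1$ in every normed space. With one target it yields the factor $n/2$, for maximum movement and for every other symmetric norm of the movements. For odd $n$, a gap of $1/2$ remains between this bound and the known lower bound.

**Multiclass predictors.** Standards that cause no amplification for scalar scores can cause almost the largest possible amplification for Euclidean scores (Proposition 6). Under three-class total variation, their worst amplification is $\sqrt{3n/2}$ to within one, whenever $n=6m^2$ (Theorem 7).

## 2 Standards for vector-valued scores

Let $V=\{1,\ldots,n\}$, $n\ge2$. A *score space* is a nonempty convex subset $Y$ of a real normed space. A standard is a graph $G$ on $V$ with finite edge budgets $c_{uv}\ge0$. Its feasible class and repair cost are

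$$
\mathcal F_G=\{z\in Y^n:\|z_u-z_v\|\le c_{uv}\text{ on every edge}\},\qquad
r_G(h)=\inf_{z\in\mathcal F_G}\max_u\|z_u-h_u\|.
$$

We consider a source $G_0$ and targets $G_1,\ldots,G_p$, with feasible classes $\mathcal F_j$ and costs $r_j$. Their union $H$ keeps the least budget on each edge, and $d$ denotes its shortest-path distance. We assume that $H$ is connected, since components can be treated separately. For $h\in\mathcal F_0$, the revealed and common costs are

$$
R(h)=\max_{1\le j\le p}r_j(h),\qquad Q(h)=r_H(h).
$$

**The scalar theorem.** Label each edge of $H$ by a standard that attains its budget. A *target run* is a maximal block of consecutive edges carrying the same target label. Let $k(u,v)$ be the fewest runs over all shortest $u$–$v$ paths and all labelings, and put $K=\max\{k(u,v):d(u,v)<1\}$. Theorem 1 of Shah (2026) states that, for $Y=[0,1]$, $K$ is the least constant such that

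$$
Q(h)\le KR(h)\qquad\text{for all }h\in\mathcal F_0. \tag{1}
$$

It also states that the largest possible value of $K$ is $n-1$ in general and $\lfloor n/2\rfloor$ when $p=1$.

## 3 Joint amplification in arbitrary score spaces

**Three-profile example.** Let $h_1,h_2,h_3$ be the vertices of the three-class simplex, with total variation distance. The source is empty, and each of three targets protects one pair with budget $1/4$. Then $K=1$ and $R(h)=3/8$. A common repair with movement $r$ leaves mass at least $1-r$ on each profile's own class. Every profile must therefore put at least $3/4-r$ on each other class, which forces $r\ge1/2$. The permutations of $(1/2,1/4,1/4)$ attain this value. Hence $Q(h)=\frac43R(h)$, and (1) fails.

**The layered graph.** On $\Omega=V\times\{0,\ldots,p\}$, place a copy of $G_j$ in layer $j$. Join $(u,0)$ to each $(u,j)$, $j\ge1$, by a *switch edge* of length $a$. Let $d_a$ be the resulting path distance, so that $d_0((u,i),(v,j))=d(u,v)$. Let $s(\alpha,\beta)$ be the fewest switch edges on a $d_0$-shortest path from $\alpha$ to $\beta$. There are finitely many simple paths, so

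$$
d_a=d_0+as\qquad\text{for all sufficiently small }a>0. \tag{2}
$$

For a cost $c$ and probability measures $\mu,\nu$, write $W_c(\mu,\nu)$ for the least expected cost of a coupling.

**Mixtures and contraction rates.** Group the profiles into *blocks*, the equivalence classes of the relation $d(u,v)=0$. With positive budgets, each block is one profile. For each block $A$, choose a probability measure $\lambda_A$ on $A\times\{0,\ldots,p\}$ and jump rates $L(A,X)\ge0$ to the other blocks $X$. For $A\ne B$, define

$$
\Gamma_L(A,B)=\max_\gamma\sum_{(X,X')\ne(A,B)}\gamma(X,X')\,[d(A,B)-d(X,X')].
$$

The maximum ranges over *admissible* arrays $\gamma\ge0$, meaning that

$$
\sum_{X'}\gamma(X,X')=L(A,X)\quad(X\ne A),\qquad
\sum_X\gamma(X,X')=L(B,X')\quad(X'\ne B).
$$

Thus $\Gamma_L(A,B)$ is the greatest rate at which two coupled chains started at $A$ and $B$ approach each other. Set

$$
\begin{aligned}
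\Lambda=\min_{\lambda,L}\ &\max_{A,\ u\in A}\Big\{\sum_\alpha\lambda_A(\alpha)\,s((u,0),\alpha)+\sum_{X\ne A}L(A,X)\,d(A,X)\Big\}\\
&\text{subject to}\quad W_s(\lambda_A,\lambda_B)\le\Gamma_L(A,B)\quad\text{for all }A\ne B.
\end{aligned}\tag{3}
$$

Taking the couplings and the arrays $\gamma$ as additional variables makes (3) a linear program with $O(n^4+n^2p^2)$ variables.

Finally, let $\tau^*(G)$ be the fractional vertex cover number of $G$. This is the least $\sum_ux_u$ over $x\in[0,1]^n$ with $x_u+x_v\ge1$ on every edge.

**Theorem 1 (Exact amplification for vector-valued scores).** *For every score space $Y$ and every $h\in\mathcal F_0$,*

$$
R(h)\le Q(h)\le\Lambda R(h).
$$

*For the given standards, no smaller coefficient holds for all $Y$ and $h$. Moreover, $K\le\Lambda\le n-1$, and with one target $\Lambda\le\tau^*(G_1)\le n/2$. The bound $n-1$ is attained for every $n$, and the bound $n/2$ for every even $n$.*

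In the example, concentrate each $\lambda_A$ on layer zero and give every jump rate $8/3$. Both sides of each constraint equal $2$, and the objective is $4/3$. Thus $\Lambda=4/3$.

**Finite movement allowances.** The coefficient $\Lambda$ is the initial slope of the curve

$$
C(a)=\sup\{Q(h):Y\text{ a score space},\ h\in\mathcal F_0,\ R(h)\le a\}.
$$

**Theorem 2 (Exact transport cost curve).** *For every $a>0$,*

$$
C(a)=\min\Big\{\max_uW_{d_a}(\delta_{(u,0)},\mu_u):\ W_{d_a}(\mu_u,\mu_v)\le d(u,v)\text{ for all }u,v\Big\}, \tag{4}
$$

*where $\mu_1,\ldots,\mu_n$ range over probability measures on $\Omega$. The predictor $h_u=\delta_{(u,0)}$, with distance $W_{d_a}$, attains the supremum. The ratio $C(a)/a$ is nonincreasing and tends to $\Lambda$ as $a\downarrow0$.*

A minimizer of (4) is also a repair rule: average the original scores and their target-specific repairs with weights $\mu_u$. The same weights work for every predictor and every norm. Appendix A proves both theorems, using the bounds established next.

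### 3.1 Dimension-free bounds by contraction

**Theorem 3 (Additive contraction).** *Let $m_1,\ldots,m_n$ lie in a normed space and let $t_1,\ldots,t_n\ge0$. Their convex hull contains points $z_1,\ldots,z_n$ such that, for all $u\ne v$,*

$$
\|z_u-z_v\|\le[\|m_u-m_v\|-t_u-t_v]_+,\qquad
\|z_u-m_u\|\le\sum_{w\ne u}t_w.
$$

*They can be computed with $O(n^2)$ vector operations.*

*Proof.* Let $P_{o,t}$ move each point $x$ straight toward $o$ by the distance $\min\{t,\|x-o\|\}$. We first check that $P=P_{o,t}$ is nonexpansive. Take $o=0$ and $\|x\|\ge\|y\|$. If $\|x\|\le t$, both images are zero. Otherwise $P(x)=(1-\theta)x$, where $\theta=t/\|x\|$. The points $(1-\theta)y$ and $P(y)$ lie on $[0,y]$, at distance

$$
\min\{t,\|y\|\}-\theta\|y\|\le\theta(\|x\|-\|y\|)\le\theta\|x-y\|.
$$

Since $\|P(x)-(1-\theta)y\|=(1-\theta)\|x-y\|$, the triangle inequality gives the claim.

Start from $z=m$. For $w=1,\ldots,n$, apply $P_{z_w,t_w}$ to all points, using the current value of $z_w$. No step increases any distance. Steps $u$ and $v$ reduce $\|z_u-z_v\|$ by $t_u$ and $t_v$, respectively, stopping at zero. Point $u$ is fixed at step $u$ and moves at most $t_w$ at every other step $w$. ∎

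**Corollary 4 (Commitment and retention bounds).** *In every score space, each $h\in\mathcal F_0$ satisfies $Q(h)\le(n-1)R(h)$. With one target, $Q(h)\le\tau^*(G_1)R(h)$.*

*Proof.* Each edge of $H$ satisfies $\|h_u-h_v\|\le c_{uv}+2R(h)$. Theorem 3 with $m=h$ and all $t_w=R(h)$ gives the first bound.

For one target, take $a>R(h)$ and $g\in\mathcal F_1$ within $a$ of $h$. Given a fractional vertex cover $x$ of $G_1$, put

$$
m_u=(1-x_u)h_u+x_ug_u,\qquad t_u=ax_u.
$$

Comparison with $h$ shows that $m$ exceeds a source budget by at most $t_u+t_v$. Comparison with $g$ shows that it exceeds a target budget by at most $a(2-x_u-x_v)\le t_u+t_v$. Theorem 3 therefore returns a common repair with

$$
\|z_u-h_u\|\le t_u+\sum_{w\ne u}t_w=a\sum_wx_w.
$$

Minimize over $x$ and let $a\downarrow R(h)$. ∎

The first repair uses only $h$ and $R(h)$, so it also serves infinite target families. The second bound is at most $\lfloor n/2\rfloor$ whenever $n$ is even or $G_1$ is bipartite.

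**Other movement objectives.** Let $\Psi$ be a norm on $\mathbb R^n$ that is invariant under permutations and sign changes. Define $R_\Psi$ and $Q_\Psi$ by applying $\Psi$, in place of the maximum, to the movements $\|z_u-h_u\|$.

**Corollary 5 (Retention under symmetric movement norms).** *With one target, $Q_\Psi(h)\le\frac n2R_\Psi(h)$ for every score space and every $h\in\mathcal F_0$. For even $n$, the factor is also sharp for total movement.*

*Proof.* For $g\in\mathcal F_1$, put $b_u=\|g_u-h_u\|$. Apply Theorem 3 with $m=(h+g)/2$ and $t=b/2$. As above, the result is a common repair, and each profile moves at most $\frac12\sum_wb_w$. Averaging the cyclic shifts of $b$ gives $\Psi(\mathbf1)\sum_wb_w\le n\Psi(b)$. Monotonicity of $\Psi$ proves the bound.

For sharpness, take two zero-budget source paths on $n/2$ profiles each, with scalar scores $0$ and $1$. Join them by one zero-budget target edge. The two total costs are $1$ and $n/2$. ∎

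## 4 Adaptation of multiclass predictors

When $K=1$, a scalar predictor pays nothing extra for retention or commitment. We now determine how much the same standards can cost in two fixed multiclass geometries.

### 4.1 Euclidean distance

**Proposition 6 (Maximal failure of the path statistic).** *Let $Y$ be a convex subset of an inner product space that is not contained in a line, and let $\varepsilon>0$. For every $n$ there are a source, two targets, and $h\in\mathcal F_0$ with $K=1$, $R(h)>0$, and $Q(h)\ge(n-1-\varepsilon)R(h)$. With one target, the same holds with the factor $\lfloor n/2\rfloor-\varepsilon$.*

*Proof.* Place $h_1,\ldots,h_n$ on a circle in $Y$ of diameter below one, at angular spacing $\theta<\pi/n$. The source protects every pair at its current distance. The two targets protect the pairs $(i,i+1)$ with $i$ odd and $i$ even, respectively, at their current distance minus $2a$. Each target is a matching, so $R(h)=a$.

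No three scores are collinear. For small $a>0$, the union budgets therefore satisfy strict triangle inequalities. Each edge is then the unique shortest path between its endpoints, and $K=1$.

Let $v_i$ be the unit vector from $h_i$ to $h_{i+1}$. A common repair $h+\xi$ must satisfy $\langle v_i,\xi_i-\xi_{i+1}\rangle\ge2a$. Summing by parts and using $\|v_i-v_{i-1}\|\le\theta$ gives

$$
2a(n-1)\le[2+(n-2)\theta]\max_u\|\xi_u\|.
$$

If only the odd target is present, the source makes the even terms nonnegative, and the left side becomes $2a\lfloor n/2\rfloor$. Take $\theta$ small. ∎

### 4.2 Total variation on three classes

Total variation gives a rate strictly between the scalar and Euclidean ones.

**Theorem 7 (Sharp three-class bound).** *Let $Y$ be the three-class simplex with total variation distance. For all standards and all $h\in\mathcal F_0$,*

$$
Q(h)\le\big(\sqrt{3n/2}+1\big)KR(h). \tag{5}
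$$

*For every $n=6m^2$, there are a source, three targets, and $h\in\mathcal F_0$ with $K=1$, $R(h)>0$, and*

$$
Q(h)\ge\big(\sqrt{3n/2}-1\big)R(h).
$$

The scalar theorem repairs each class probability separately, but the three results need not sum to one. The dual variables for this normalization are the common divergences of three planar flows. Counting crossings between the flows and a small translate bounds the sum of squared divergences by the area of a hexagon. A hexagonal piece of the honeycomb lattice gives the lower bound. Both proofs are in Appendix B.

## 5 Related work

**Fairness repair.** Dwork et al. (2012) define individual fairness for distribution-valued predictors, and Petersen et al. (2021) study post-processing under graph constraints. The closest work is Shah (2026). The adaptation model, the costs $R$ and $Q$, and the cost-curve question come from that paper. So do the alternating matchings that Proposition 6 bends into an arc. Its proofs use the scalar envelopes of McShane (1934), and it computes $K$ on a labelled state graph similar to our layered graph.

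**Contraction of finite sets.** Kovalev (2016) studies a flow in Hilbert space in which each point is drawn toward every other point at unit speed. Until the first collision, points move at speed at most $n-1$ and the closest pair approaches at rate at least two. Akofor (2019) extends this flow to normed spaces. Theorem 3 is a weighted, sequential version of their idea that continues through collisions. We do not claim the nonexpansiveness of $P_{o,t}$ as new; its infinitesimal form is Akofor's Lemma 5.6.

**Transport and curvature.** Reducing questions about all normed spaces to measure-valued maps is an established method (Lee and Naor, 2005; Bergman, 2008; Ambrosio and Puglisi, 2020; Naor, 2021). Theorem 2 applies it to the layered graph. The ratio $\Gamma_L(A,B)/d(A,B)$ is the coarse Ricci curvature of Ollivier (2009), in the limit-free form of Münch and Wojciechowski (2019, Proposition 2.4).

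**Planar networks.** Serre (2021) bounds vertex contributions of networks under tension through an inequality of isoperimetric type. Our area estimate follows that principle. Its proof borrows the translation device of stable tropical intersection (Richter-Gebert et al., 2005), and its extremal network is a honeycomb of the kind studied by Knutson and Tao (1999).

## 6 Discussion

The worst commitment factor is the same for vector-valued and scalar predictors. The standards that produce it differ: a scalar certificate of no amplification can be wrong by a factor approaching $n-1$. Program (3) gives the best certificate that is valid for every output geometry. A particular score space may admit a smaller constant.

Two questions remain unresolved. With one target and odd $n$, we have shown only that the largest $\Lambda$ lies between $(n-1)/2$ and $n/2$. For total variation, sharpness of (5) is proved only at $K=1$, and we do not know the corresponding rate for four or more classes.

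## Appendix A. The cost curve and its initial slope

Write $M(a)$ for the minimum in (4). Equal measures are feasible, and compactness gives attainment.

**Upper bound on the curve.** Suppose $R(h)<a$. Put $g^0=h$ and choose $g^j\in\mathcal F_j$ within $a$ of $h$. The map $(u,j)\mapsto g_u^j$ respects every edge length of the layered graph, so it is $1$-Lipschitz for $d_a$. For a minimizer $\mu$ of (4), set

$$
z_u=\sum_{v,j}\mu_u(v,j)\,g_v^j\in Y.
$$

Averaging over optimal couplings gives $\|z_u-z_v\|\le W_{d_a}(\mu_u,\mu_v)\le d(u,v)$ and $\|z_u-h_u\|\le M(a)$. Thus $Q(h)\le M(a)$.

If $R(h)=a$, shrink $h$ toward a point of $Y$ by a factor $t<1$. This preserves source feasibility and makes the revealed cost at most $ta$. Since $Q$ is $1$-Lipschitz, letting $t\uparrow1$ gives the same bound.

**Attainment.** Identify points of $\Omega$ at $d_a$-distance zero. By Kantorovich–Rubinstein duality, $W_{d_a}(\mu,\nu)$ is a norm of $\mu-\nu$. The probability measures on $\Omega$ therefore form a score space, up to translation.

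In this space $h_u=\delta_{(u,0)}$ satisfies the source, and $g_u^j=\delta_{(u,j)}$ satisfies target $j$ within movement $a$. The definition of $Q(h)$ is exactly the minimization in (4). Hence $C(a)=M(a)$.

**Monotonicity of the ratio.** Let $z$ be an optimal common repair of this $h$, and put $h'=(1-t)z+th$ for $0<t\le1$. By convexity, $h'\in\mathcal F_0$ and $(1-t)z+tg^j\in\mathcal F_j$. Thus $R(h')\le ta$. Since $h'$ is within $(1-t)C(a)$ of $h$, we also have $Q(h')\ge tC(a)$.

It follows that $C(ta)\ge tC(a)$. Consequently,

$$
\Lambda_0:=\lim_{a\downarrow0}C(a)/a=\sup_{a>0}C(a)/a
$$

exists, and $\Lambda_0\le n-1$ by Corollary 4.

**First-order identities.** Take $a$ small enough for (2). For rates $L$, put

$$
\nu_A=\delta_A+a\sum_{X\ne A}L(A,X)(\delta_X-\delta_A).
$$

If a probability measure $\mu$ on $\Omega$ has block marginal $\nu_A$, then for $u\in A$,

$$
\frac{W_{d_a}(\delta_{(u,0)},\mu)}a
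=\sum_\alpha\mu(\alpha)\,s((u,0),\alpha)+\sum_{X\ne A}L(A,X)\,d(A,X). \tag{6}
$$

Every coupling of $\nu_A$ and $\nu_B$ has the form $a\gamma$ away from $(A,B)$, with $\gamma$ admissible. Its expected distance is

$$
d(A,B)-a\sum_{(X,X')\ne(A,B)}\gamma(X,X')\,[d(A,B)-d(X,X')]. \tag{7}
$$

Conversely, an admissible $\gamma$ has total mass at most $\sum_XL(A,X)+\sum_XL(B,X)$. For small $a$, it defines such a coupling once the remaining mass is placed on $(A,B)$.

**The inequality $\Lambda\le\Lambda_0$.** Let $\mu^a$ minimize (4). Measures belonging to one block are at transport distance zero, so we may use a single measure $\mu_A^a$ for each block. Define $L^a$ by requiring its block marginal to be $\nu_A$.

By (6), $\sum_XL^a(A,X)d(A,X)\le\Lambda_0$. Distinct blocks have positive distance, so the rates stay bounded as $a\downarrow0$.

For $A\ne B$, let $\pi^a$ be an optimal coupling of $\mu_A^a$ and $\mu_B^a$. Let $\gamma^a$ be the admissible array of its block marginal. By (2) and (7), the constraint in (4) becomes

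$$
\sum_{\alpha,\beta}\pi^a(\alpha,\beta)\,s(\alpha,\beta)
\le\sum_{(X,X')\ne(A,B)}\gamma^a(X,X')\,[d(A,B)-d(X,X')].
$$

All these variables are bounded. Pass to a sequence $a\downarrow0$ along which they converge. The limit $\lambda_A$ of $\mu_A^a$ is supported on $A\times\{0,\ldots,p\}$, because the mass elsewhere is $O(a)$. The displayed inequality yields $W_s(\lambda_A,\lambda_B)\le\Gamma_L(A,B)$. By (6), this feasible point of (3) has objective at most $\Lambda_0$.

**The inequality $\Lambda_0\le\Lambda$.** Program (3) is feasible and bounded below, so it has a minimizer $(\lambda,L)$. For small $a$, put $\mu_A=\sum_X\nu_A(X)\lambda_X$.

To couple $\mu_A$ and $\mu_B$, first draw blocks $(X,X')$ using an array that attains $\Gamma_L(A,B)$. Then draw from an $s$-optimal coupling of $\lambda_X$ and $\lambda_{X'}$. The first draw equals $(A,B)$ with probability $1-O(a)$, so

$$
W_{d_a}(\mu_A,\mu_B)\le d(A,B)-a\Gamma_L(A,B)+aW_s(\lambda_A,\lambda_B)+O(a^2)\le d(A,B)+O(a^2).
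$$

Now mix every $\mu_A$ with one common point mass, with weight $\eta$. This multiplies the pairwise bounds by $1-\eta$. Since $d(A,B)>0$, some $\eta=O(a^2)$ makes all the constraints of (4) hold. By (6), the resulting objective is at most $a\Lambda+O(a^2)$. Hence $\Lambda_0\le\Lambda$, which completes the proof of Theorem 2. ∎

*Proof of Theorem 1.* Inclusion of the feasible classes gives $R\le Q$. If $R(h)>0$, Theorem 2 gives $Q(h)\le C(R(h))\le\Lambda R(h)$. If $R(h)=0$, Corollary 4 gives $Q(h)=0$.

Any valid coefficient bounds $C(a)/a$ for all $a$, and so is at least $\Lambda$. Corollary 4 now yields the upper bounds on $\Lambda$, and the cover $x\equiv1/2$ gives $\tau^*\le n/2$. Taking $Y=[0,1]$ gives $K\le\Lambda$. The scalar standards with $K=n-1$ and $K=\lfloor n/2\rfloor$ then prove the sharpness claims. ∎

## Appendix B. Three-class repair under total variation

Let $\Pi=\{z\in\mathbb R^3:z^1+z^2+z^3=1\}$. On differences of points of $\Pi$, the total variation norm is $\|x\|=\max_i|x^i|$. Put $\epsilon_i=e_i-\frac13\mathbf1$, with indices modulo three. Orient the plane so that $\epsilon_1,\epsilon_2,\epsilon_3$ point at angles $0^\circ,120^\circ,240^\circ$.

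### B.1 Upper bound

**Reductions.** Put $b=KR(h)$. Each coordinate $h^i$ is a source-feasible scalar predictor with revealed cost at most $R(h)$. By (1), there are scalar scores $f^i$ satisfying $H$ with $\max_u|f_u^i-h_u^i|\le b$. We will use only this property of the standards.

We may assume that all budgets of $H$ are positive. Indeed, increasing them by $\eta>0$ keeps each $f^i$ feasible, and compactness of the simplex lets $\eta$ tend to zero at the end.

We may also minimize over $\Pi^n$. The Euclidean projection of $\Pi$ onto the simplex is continuous and piecewise affine. Its linear parts are the identity, zero, and the maps $x\mapsto\frac12(x^i-x^j)(e_i-e_j)$. Each is nonexpansive in total variation, so projection preserves feasibility and does not increase movement.

**Dual flows.** Thus $Q(h)$ is the least value of $\max_u\|z_u-h_u\|$ over $z\in\Pi^n$, subject to $z_v^i-z_u^i\le c_{uv}$ for every $i$ and both orientations of every edge. Let $z$ be optimal, with optimal multipliers $J_{uv}^i\ge0$. Write

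$$
D_w^i=\sum_uJ_{uw}^i-\sum_vJ_{wv}^i
$$

for the net inflow at $w$. The unit ball of total variation has vertices $e_i-e_j$, so linear programming duality gives

$$
\sum_w\big(\max_iD_w^i-\min_iD_w^i\big)\le1,\qquad
Q(h)=\sum_{i,u,v}J_{uv}^i\,(h_v^i-h_u^i-c_{uv}).
$$

Let $\phi_w$ be the median of $D_w^1,D_w^2,D_w^3$, and put $y_w^i=D_w^i-\phi_w$. The first relation says that $\sum_{i,w}|y_w^i|\le1$. Since $c_{uv}\ge f_v^i-f_u^i$, the second gives

$$
Q(h)\le\sum_{i,w}D_w^i(h_w^i-f_w^i)\le b\Big(1+3\sum_w|\phi_w|\Big).
$$

By Cauchy–Schwarz, (5) will follow from

$$
\sum_w\phi_w^2\le1/6. \tag{8}
$$

**The planar network.** If $J_{uv}^i>0$, complementary slackness gives $z_v^i-z_u^i=c_{uv}=\|z_v-z_u\|$. The other two coordinates of $z_v-z_u$ are then nonpositive. This nonzero vector therefore points within $30^\circ$ of $\epsilon_i$. Draw the oriented segment from $z_u$ to $z_v$, with color $i$ and weight $J_{uv}^i$.

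For each $y_w^i\ne0$, add a ray of color $i$ and weight $|y_w^i|$, oriented along $\epsilon_i$. It leaves $z_w$ if $y_w^i>0$, and arrives there from infinity otherwise. Call the segments and rays *pieces*. Every color now has net inflow $\phi_w$ at profile $w$.

Translate a second copy of the network by a small vector $\tau$. Choose $\tau$ so that no endpoint in either copy lies on the line through a piece of the other. All intersections between the copies are then transversal. Let $I$ be the sum of the products of weights over crossing pairs of different colors, one piece from each copy.

**Counting near the profiles.** We claim that $I\ge\sum_w\phi_w^2$.

Suppose $\phi_w<0$. The pieces of each color leaving $w$ have total weight at least $|\phi_w|$. Select one of each color at random, in proportion to weight. Make an independent selection in the translated copy.

Extend the first three pieces to rays from $z_w$. They cut the plane into three convex sectors. The point $z_w+\tau$ lies inside one sector, bounded by colors $i$ and $i+1$, say. Every direction of color $i+2$ is at least $60^\circ$ outside that sector. The translated ray of color $i+2$ therefore crosses a bounding ray within distance $O(|\tau|)$ of $z_w$. For small $\tau$, the pieces themselves cross.

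Thus the selections always contain a pair of different colors that crosses near $z_w$. A given pair is selected with probability at most its product of weights divided by $\phi_w^2$. By the union bound, these pairs contribute at least $\phi_w^2$ to $I$. For $\phi_w>0$, use the entering pieces and rotate the picture by $180^\circ$.

A pair crosses at most once, and two profiles incident to one piece have different positions. For small $\tau$, no pair is therefore charged to two profiles. This proves the claim, even when some scores coincide.

**Counting at infinity.** Let $N_i$ be the oriented weighted network of color $i$. Write $[M,M']$ for the weighted crossing count of $M$ with $M'+\tau$, each crossing signed by the determinant of the two directions. This count is bilinear.

The angle from a direction of color $i$ to one of color $i+1$ lies in $[60^\circ,180^\circ]$. With $M_1=N_1-N_3$ and $M_2=N_2-N_3$, we obtain

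$$
I=\sum_i\big([N_i,N_{i+1}]-[N_{i+1},N_i]\big)=[M_1,M_2]-[M_2,M_1].
$$

Both $M_1$ and $M_2$ are conserved at every profile. Cut them off at a large circle enclosing all profiles and crossings. The intersection number of two conserved networks in a disk depends only on their boundary outflows, because a closed cycle has intersection number zero with either one.

Order the boundary points counterclockwise from a base point just before direction $\epsilon_1$. Replace the first network by chords from the base point, and the second by chords from a point immediately after it. The chords ending at $r$ and $r'$ cross, positively, exactly when $r<r'$. Hence

$$
I=\sum_{r<r'}\det(q_r,q_{r'}).
$$

Here $r$ and $r'$ range over the rays of the first and second copies, and $q_r$ is the pair of outflows of $M_1,M_2$ through $r$.

On a sufficiently large circle, the rays of both copies occur in six consecutive groups:

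| Outward direction | $\epsilon_1$ | $-\epsilon_3$ | $\epsilon_2$ | $-\epsilon_1$ | $\epsilon_3$ | $-\epsilon_2$ |
|---|---|---|---|---|---|---|
| $q_r$ per unit weight | $(1,0)$ | $(1,1)$ | $(0,1)$ | $(-1,0)$ | $(-1,-1)$ | $(0,-1)$ |

Pairs within one group contribute zero. Let $\bar q_1,\ldots,\bar q_6$ be the group totals for one copy. Conservation makes their sum zero, so they are the sides of a convex, possibly degenerate, hexagon. By the shoelace formula, $I=\sum_{k<l}\det(\bar q_k,\bar q_l)$ is twice its area.

Map $(1,0)$ and $(0,1)$ to unit vectors at angle $120^\circ$. This multiplies areas by $\sqrt3/2$ and sends all six listed vectors to unit vectors. The image has area $\sqrt3\,I/4$ and perimeter $\sum_{i,w}|y_w^i|\le1$.

By the polygonal isoperimetric inequality, a polygon with at most six sides and perimeter at most one has area at most $\sqrt3/24$. Thus $I\le1/6$, which proves (8) and (5). ∎

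### B.2 Sharpness on a honeycomb

**Profiles and standards.** Take as profiles the points $x\in\{1-m,\ldots,m\}^3$ with coordinate sum one or two. Inclusion–exclusion gives $\binom{3m}2-3\binom m2=3m^2$ points of sum one. The map $x\mapsto\mathbf1-x$ exchanges the two levels, so $n=6m^2$. Put

$$
h_x=\tfrac13\mathbf1+\eta\sum_ix_i\epsilon_i,
$$

where $0<\eta\le1$ is small enough that all scores lie in the simplex. Set $\ell=2\eta/3$, $\beta=\ell/4$, and $a=\ell^2/16$.

Target $i$ protects the pairs $(x,x+e_i)$ with budget $\ell-2a$. These pairs form a matching and have current distance $\ell$, so $R(h)=a$. The source protects every remaining pair with budget $(1-\beta)\|h_u-h_v\|+\beta$. Distances are at most one, so $h\in\mathcal F_0$.

**The path statistic.** We check that $c_{uw}\le c_{uv}+c_{vw}$ for distinct $u,v,w$.

- Suppose $uw$ is a target pair. The target pairs form a bipartite graph, so at most one of $uv,vw$ is a target pair. Their budgets sum to at least $\|h_u-h_w\|-2a=c_{uw}$.
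- Suppose $uw$ and at least one of $uv,vw$ are source pairs. Since $2a\le\beta\ell$, every budget is at least $1-\beta$ times the current distance. The sum is therefore at least $(1-\beta)\|h_u-h_w\|+\beta=c_{uw}$.
- Suppose both $uv$ and $vw$ are target pairs. Then $\|h_u-h_w\|=3\ell/2$, so $c_{uw}\le7\ell/4\le2\ell-4a$.

Every edge is thus a shortest path, and $K\le1$. A source-only path joining a target pair has length at least $\ell>\ell-2a$, so $K=1$.

**The common cost.** Let $h+\xi$ be a common repair. On a pair of target $i$, the $i$th coordinate of $h$ increases by $\ell$. Feasibility forces

$$
\xi_x^i-\xi_{x+e_i}^i\ge2a. \tag{9}
$$

A profile of sum one lacks its $i$th partner exactly when $x_i=m$. This happens for $m$ profiles for each $i$. By symmetry, $6m$ incidences are missing in total. There are consequently $(3n-6m)/2=9m^2-3m$ target pairs.

Sum (9) over these pairs. Since $\sum_i\xi_x^i=0$ at each profile, the sum reduces to one term for each missing incidence. Each term has absolute value at most $\max_x\|\xi_x\|$. Therefore

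$$
Q(h)\ge\frac{2a(9m^2-3m)}{6m}=(3m-1)a=\big(\sqrt{3n/2}-1\big)R(h).\qquad∎
$$
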